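# The cost of estimating all Sobol' indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobol' indices of a code with $p$ independent inputs form a probability vector with $2^p-1$ entries. We study how many evaluations are needed to estimate this vector in total variation. For Pick-Freeze sampling, with adaptively chosen subsets and any estimator, the minimax cost of an accuracy $\varepsilon\lesssim p^{-1/2}$ is $\varphi^{5p}/\varepsilon^2$, up to constants independent of $p$. Here $\varphi$ is the golden ratio and $\varphi^5\approx11.09$. This cost is attained online by freezing each input with probability $\varphi^{-2}$. Blocks of $m\le 2^{p/2}$ evaluations divide the minimax cost by a factor of order $m$. Every black-box method needs at least of order $3^p/p$ evaluations to reach a small constant accuracy, exponentially more than the number of indices. Finally, at any fixed accuracy, the nonnegativity of the indices makes the Pick-Freeze cost exponentially smaller than $\varphi^{5p}$.

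## 1 Introduction

### 1.1 Motivation

Global sensitivity analysis explains the variability of an output $Y=f(X^1,\dots,X^p)$ by sharing its variance among the subsets of inputs. The shares are the Sobol' indices [16]. Each run of $f$ may be expensive, so methods are compared through the number of runs they use.

The reference method without regularity assumptions is Pick-Freeze. Its asymptotic theory for a fixed index is well understood [9]. Saltelli [14] and Owen [13] showed how one evaluation can serve several indices, and de Castro and Janon [5] froze random subsets to recover sparse first-order indices. Kernel estimators work from a single sample but require smoothness [4]. For the whole decomposition, the budget usually quoted is $2^p$ times a Monte Carlo sample size. This count ignores how much that sample size must grow with $p$.

Costa, Gadat, Gendre and Klein [3] proposed to treat the whole decomposition as one point of a simplex. Their online mirror descent draws a subset from a distribution $a$ at each step and observes one Pick-Freeze pair. Their work raises three questions.

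1. They expect every method to depend exponentially on $p$. Is this so, and with which base?
2. How should $a$ be chosen?
3. They attribute their numerical gains to the simplex constraint. How much can this constraint save?

We study these questions for the total variation distance. For Pick-Freeze sampling at accuracy $\varepsilon\lesssim p^{-1/2}$, we answer all three up to constants: the base is $\varphi^5$, an explicit product distribution is optimal among all adaptive rules, and the constraint saves at most a constant factor. At fixed accuracy the answer to the third question changes, and the constraint saves an exponential factor. For completely arbitrary methods we prove that the base is strictly larger than $2$, but we do not find its exact value.

To our knowledge, no minimax bound for the whole vector has been published. Related work on set functions concerns approximate inclusion–exclusion for a single union [10], sparse Möbius transforms [8] and exact Shapley values [18]. In those problems the set function is given exactly. Here it is seen only through correlations between evaluations of $f$.

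### 1.2 Organisation of the paper

Section 2 defines the minimax problem and the weights that solve it. Section 3 gives the algorithm and the three theorems. Section 4 discusses what remains open. The proofs are in Appendix A, and a spectral lemma is in Appendix B.

## 2 Minimax formulation of the estimation problem

### 2.1 Framework and notations

**Numerical code.** Let $p\ge2$ and let $X$ be uniform on $[0,1]^p$. For $\kappa\ge2$, the class $\mathcal F_\kappa$ contains the measurable functions $f$ such that $Y=f(X)$ satisfies
$$0<\operatorname{Var}(Y)<\infty,\qquad \mathbb E[(Y-\mathbb EY)^4]\le\kappa\operatorname{Var}(Y)^2 .$$
The upper bounds hold, with the same proofs, for any independent inputs that can be simulated. The lower bounds use only codes with values in $\{-1,1\}$. The letters $c,C$ denote positive absolute constants.

**Subset notations.** We write $[p]=\{1,\dots,p\}$, $\Upsilon$ for the set of its subsets, and $\Upsilon'=\Upsilon\setminus\{\emptyset,[p]\}$. The Möbius matrix and its inverse are
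$$\mathbf M_{u,v}=(-1)^{|u|-|v|}\mathbf 1_{v\subset u},\qquad \mathbf M^{-1}_{u,v}=\mathbf 1_{v\subset u}.$$

**Sobol' indices.** Let $f=\sum_uf_u$ be the orthogonal Hoeffding decomposition and put $W_u=\mathbb E[f_u(X)^2]$, so that $W_\emptyset=(\mathbb EY)^2$. The Sobol' vector is given by $S^*_u=W_u/\operatorname{Var}(Y)$ for $u\neq\emptyset$ and $S_\emptyset^*=0$. It lies in
$$\Delta=\Big\{s\in\mathbb R_+^\Upsilon:\ s_\emptyset=0,\ \sum_us_u=1\Big\}.$$

**Loss.** For $\hat{\mathbf S}\in\Delta$ we use
$$\|\hat{\mathbf S}-\mathbf S^*\|_1=2\max_{\mathcal A\subset\Upsilon}\Big|\sum_{u\in\mathcal A}(\hat S_u-S^*_u)\Big| .$$
This loss controls all closed indices, total indices and Shapley effects. It also controls the share of any family of interactions selected after seeing the data.

### 2.2 Pick-Freeze pairs and block designs

A Pick-Freeze pair $(Y,Y^{(v)})$ consists of two evaluations whose inputs coincide on $v$ and are independent elsewhere. It satisfies the classical identity
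$$\mathbb E[YY^{(v)}]=[\mathbf M^{-1}W]_v .\tag{1}$$

A **block** of size $m$ is specified by label vectors $\ell^1,\dots,\ell^m\in\mathbb N^p$. A fresh independent copy $X^i_j$ of $X^i$ is attached to each label $j$ of each coordinate $i$. The code is then evaluated at the $m$ points $(X^1_{\ell^t_1},\dots,X^p_{\ell^t_p})$.

A **block procedure** runs successive blocks. The labels of a block may depend on all earlier observations and on external randomness. The final estimator is any function of the inputs and outputs with values in $\Delta$.

The case $m=2$ is Pick-Freeze sampling with adaptive subsets, and it includes the algorithm of [3]. The designs of [14] have $m=p+2$ or $m=2p+2$. Those of [13] are also block designs.

We set
$$\mathcal R_m(n)=\inf\ \sup_{f\in\mathcal F_\kappa}\mathbb E\|\hat{\mathbf S}-\mathbf S^*\|_1,$$
where the infimum runs over procedures with blocks of size $m$ and at most $n$ evaluations. We define $\mathcal R_\infty(n)$ in the same way for **arbitrary procedures**, which are randomized and may place each evaluation anywhere in $[0,1]^p$ according to the previous results.

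### 2.3 The golden weights

Let $\varphi=(1+\sqrt5)/2$ and define
$$a^\star_v=\varphi^{-p-|v|},\qquad \pi_u=\varphi^{|u|-2p},\qquad D_u=\sum_{v\subset u}\frac1{a^\star_v},\qquad Z=\varphi^{5p/2}.$$
Both $a^\star$ and $\pi$ are product distributions on $\Upsilon$. They include each input with probability $\varphi^{-2}$ and $\varphi^{-1}$ respectively.

**Proposition 2.1.** *For all $u,u',v\in\Upsilon$,*
$$D_u=Z^2\pi_u^2,\qquad \sum_{u\supset v}\frac{\pi_u}{D_u}=(a^\star_v)^2,\qquad \frac{D_{u\cap u'}}{\sqrt{D_uD_{u'}}}=\varphi^{-|u\triangle u'|}.\tag{2}$$

*Proof.* Since $1+\varphi=\varphi^2$, we have $D_u=\varphi^p(1+\varphi)^{|u|}=\varphi^{p+2|u|}$. This gives the first and third identities. The sum in the second equals $\varphi^{-3p-|v|}(1+\varphi^{-1})^{p-|v|}=\varphi^{-2p-2|v|}$. ∎

The second identity says that every subset is equally informative at the design $a^\star$, as in the equivalence theorem of optimal design [11]. It is the reason why adaptivity does not help.

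## 3 Optimal online estimation of Sobol' indices

### 3.1 The grid Pick-Freeze algorithm

Two nodes of a random grid form a Pick-Freeze pair, frozen on the coordinates where they agree. A block of $m$ nodes therefore supplies $m(m-1)/2$ pairs.

> **Algorithm 1.** *Parameters:* a block size $m$ and the law of an integer $r\ge2$. Put $\beta=\mathbb E[1/r]$ and $a_v=\beta^{|v|}(1-\beta)^{p-|v|}$.
>
> 1. Use a first block to obtain one output $Y_0$. Set $\hat\Sigma=0\in\mathbb R^\Upsilon$.
> 2. For each further block:
>    - draw independent copies $r_1,\dots,r_p$ of $r$;
>    - draw $\ell^1,\dots,\ell^m$ independently and uniformly in $\prod_i\{1,\dots,r_i\}$, and obtain the outputs $Y_1,\dots,Y_m$;
>    - for all $t\ne t'$, put $U=\{i:\ell^t_i=\ell^{t'}_i\}$ and add $(Y_t-Y_0)(Y_{t'}-Y_0)/a_U$ to $\hat\Sigma_U$.
> 3. Return the positive part of $([\mathbf M\hat\Sigma]_u)_{u\ne\emptyset}$, normalized to have sum one. If it vanishes, return any point of $\Delta$.

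The **golden tuning** takes $r\in\{2,3\}$ with $\mathbb P(r=2)=6\varphi^{-2}-2\approx0.292$. Then $\beta=\varphi^{-2}$ and $a=a^\star$. For $m=2$, this is Pick-Freeze sampling with each input frozen independently with probability $\varphi^{-2}\approx0.382$. Only $Y_0$ and $\hat\Sigma$ are stored between blocks.

### 3.2 Theoretical results

**Minimax rate for block designs.** The first result identifies the dependence on $n$, $m$ and $p$ together.

**Theorem 3.1.** *For all $n\ge m\ge2$,*
$$\mathcal R_m(n)\ \ge\ c\,\min\Big\{\frac1{\sqrt p},\ \sqrt{\frac{\varphi^{5p}}{mn}}\Big\}.$$
*If $m\le2^{p/2}$, the risk of Algorithm 1 with the golden tuning is at most $25\sqrt{\kappa\varphi^{5p}/(mn)}$ on $\mathcal F_\kappa$.*

Hence, for $2\le m\le2^{p/2}$ and $\varepsilon<c/\sqrt p$, the minimax number of evaluations is
$$n\asymp\frac{\varphi^{5p}}{m\,\varepsilon^2},$$
with constants depending only on $\kappa$. Every polynomial block size gives the same base $\varphi^5$.

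The choice of $a$ does affect the base. If Pick-Freeze subsets are drawn uniformly, the lower bound holds for every estimator with $6+4\sqrt2\approx11.66$ in place of $\varphi^5$ (Remark A.1).

**Arbitrary procedures.** The next result proves the curse of dimensionality anticipated in [3], with a base larger than $2$.

**Theorem 3.2.**

*i) If $n\le c\,3^p/p$, then $\mathcal R_\infty(n)\ge c$.*

*ii) If $n\le\varphi^{5p/2}/\sqrt p$, then $\mathcal R_\infty(n)\ge c/\sqrt p$. Here $\varphi^{5/2}\approx3.33$.*

*iii) The risk of Algorithm 1 with $r=4$ and $m=2^p$ is at most $25\sqrt{\kappa6^p/n}$ on $\mathcal F_\kappa$.*

**Effect of the simplex constraint.** In the proof of Theorem 3.1, the term $p^{-1/2}$ comes from keeping all indices nonnegative. It cannot be replaced by a constant.

**Theorem 3.3.**

*i) There is $C_\kappa$, depending only on $\kappa$, such that for $2\le n\le\varphi^{5p}$,*
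$$\mathcal R_2(n)\le C_\kappa\left(\frac{\log(p\,\varphi^{5p}/n)}{p}\right)^{1/4}.$$

*ii) If $mn\le9^p$, then $\mathcal R_m(n)\ge c$.*

For a small fixed $\varepsilon$ and large $p$, the Pick-Freeze cost thus lies between $9^p/2$ and $\varphi^{5p}e^{-c_\kappa\varepsilon^4p}$, for some $c_\kappa>0$. By Theorem 3.2 iii), Pick-Freeze pairs are exponentially worse than large blocks at both fine and fixed accuracy.

Positivity is known to help in inverse problems with sparse signals [7]. Theorem 3.3 assumes no sparsity. Its proof shows that, for every prior, the posterior law of a typical index has nearly Gaussian moments long before the index is resolved. A nonnegative variable with Gaussian moments up to order $2k+1$ has a standard deviation of at most $k^{-1/2}$ times its mean. Since the means sum to one, the total error is small.

## 4 Conclusions and perspectives

**Choice of $a$.** At fine accuracy, $a^\star$ is minimax optimal up to a constant, and no adaptive rule improves on it. This is a worst-case statement. Codes with sparse or low-order interactions can be much easier.

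**Arbitrary designs.** At accuracy $c/\sqrt p$, Theorem 3.2 places the base between $3.33$ and $6$. We have not closed this gap. In particular, we do not know up to which block size the gain of a factor $m$ persists.

**Fixed accuracy.** The law $\varphi^{5p}/\varepsilon^2$ stops being valid at some accuracy between the orders $p^{-1/2}$ and $(\log p/p)^{1/4}$. The exact threshold, and the exact base for fixed $\varepsilon$, remain open. The estimator behind Theorem 3.3 i) comes from a minimax theorem, and the saving we prove is visible only for very large $p$. It would be interesting to know whether a mirror descent can achieve it.

## Appendix A. Proof of the theoretical results

### A.1 Upper bounds in Theorems 3.1 and 3.2

**Step 1: Mean of one block.** We condition on $Y_0$ and replace $f$ by $f-Y_0$. This leaves $W_u$ unchanged for $u\neq\emptyset$. Let $g$ be the restriction of $f$ to the random grid of a block. Up to the factor $m(m-1)$, the block adds to $[\mathbf M\hat\Sigma]_u$ the U-statistic
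$$T_u=\frac1{m(m-1)}\sum_{t\ne t'}g(\ell^t)g(\ell^{t'})k_u(\ell^t,\ell^{t'}),$$
where
$$k_u(\ell,\ell')=\frac{\mathbf M_{u,U}}{a_U}=\prod_{i\notin u}\frac{\mathbf 1_{\ell_i\ne\ell'_i}}{1-\beta}\ \prod_{i\in u}\Big(\frac{\mathbf 1_{\ell_i=\ell'_i}}\beta-\frac{\mathbf 1_{\ell_i\ne\ell'_i}}{1-\beta}\Big).$$
The agreement set $U$ has law $a$. Given the labels, the two outputs form a Pick-Freeze pair for $U$. By (1), $\mathbb ET_u=W_u$.

**Step 2: Second moment.** Fix the grid and equip it with the uniform probability. Let $\mathcal K_u$ be the integral operator with kernel $k_u$. Let $\omega$ be a product distribution on $\Upsilon$ with marginal $(\omega_0,\omega_1)$. Put
$$E(\ell)=\sum_u\frac{(\mathcal K_ug)(\ell)^2}{\omega_u},\qquad P=\sum_u\frac{\|k_u(\ell,\cdot)\|_2^2}{\omega_u}.$$
By symmetry, $P$ does not depend on $\ell$. Cauchy–Schwarz gives $\|E\|_\infty\le P\|g\|_2^2$.

The operator $\sum_u\mathcal K_u^2/\omega_u$ is a tensor product. Each factor acts as a scalar on constants and as another scalar on centered functions. For a coordinate with $r$ levels, the larger of the two is
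$$Q(r)=\frac1{(1-\beta)^2}\max\left\{\frac{(1-1/r)^2}{\omega_0}+\frac{(1/r-\beta)^2}{\omega_1\beta^2},\ \ \frac1{r^2}\Big(\frac1{\omega_0}+\frac1{\omega_1\beta^2}\Big)\right\}.$$
With $Q=\prod_iQ(r_i)$, we get $\|E\|_1\le Q\|g\|_2^2$, and therefore $\|E\|_2\le\sqrt{PQ}\,\|g\|_2^2$.

Hoeffding's variance formula bounds the second moment of a U-statistic with symmetric kernel $h$ by
$$(\mathbb Eh)^2+\frac4m\mathbb E\big[\mathbb E[h\mid\ell^1]^2\big]+\frac4{m^2}\mathbb Eh^2 .$$
We apply this to each $T_u$ and sum with weights $1/\omega_u$. The three sums are at most $\|g\|_2^2\|E\|_1$, $\|g\|_4^2\|E\|_2$ and $P\|g\|_4^4$ respectively. Thus
$$\sum_u\frac{\mathbb E[T_u^2\mid\text{grid}]}{\omega_u}\le\Big(\sqrt Q+\frac{2\sqrt P}m\Big)^2\|g\|_4^4\le\Big(2Q+\frac{8P}{m^2}\Big)\|g\|_4^4 .$$
Given $r_1,\dots,r_p$, the mean of $\|g\|_4^4$ over the grid values and $Y_0$ is $\mathbb E(Y-Y_0)^4\le5\kappa\operatorname{Var}(Y)^2$. Moreover,
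$$\mathbb EP=\sum_u\frac1{\omega_u}\sum_{v\subset u}\frac1{a_v}=\Big(\frac1{\omega_0(1-\beta)}+\frac1{\omega_1\beta(1-\beta)}\Big)^p .$$

**Step 3: Conclusion.** Both upper bounds exceed $2$ if $n<2m$. Otherwise the algorithm averages $b\ge n/(3m)$ blocks, which are independent given $Y_0$. Taking positive parts does not increase the $\ell_1$ error on $(W_u)_{u\ne\emptyset}$. Normalizing multiplies it by at most $2/\operatorname{Var}(Y)$. Cauchy–Schwarz with the weights $\omega$ now gives
$$\mathbb E\|\hat{\mathbf S}-\mathbf S^*\|_1\le2\left(\frac{15\kappa m}n\Big(2\,\mathbb EQ+\frac{8\,\mathbb EP}{m^2}\Big)\right)^{1/2}.\tag{3}$$

For the golden tuning, take $\omega=\pi$. Then $\mathbb EP=(\varphi^3+\varphi^4)^p=\varphi^{5p}$. Also $Q(2)<9$, $Q(3)<4$ and $\mathbb P(r=2)<0.3$, so that
$$\mathbb EQ\le5.5^p\le\varphi^{5p}2^{-p}\le\varphi^{5p}/m^2 .$$
For $r=4$ and $m=2^p$, take $(\omega_0,\omega_1)=(1/3,2/3)$. Then $P=12^p$ and $Q=3^p=P/m^2$. In both cases (3) gives the claim, because $2\sqrt{150}<25$. ∎

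### A.2 Lower bounds in Theorems 3.1, 3.2 and 3.3

We use a crossed random effects model as a prior on $f$. Gaussian fields and their signs serve a similar purpose in query complexity [1]. The last two steps follow the methods of Assouad and Le Cam [17].

**Step 1: Reduction to a Gaussian model.** Divide $[0,1]^p$ into $K^p$ equal cells, indexed by $x\in\{1,\dots,K\}^p$. Let $\mathcal S=\{s\in\Delta:s_{[p]}\ge1/2\}$. For $s\in\mathcal S$, define
$$G(x)=\sum_{u\ne\emptyset}\sqrt{s_u}\,\xi_{u,x_u},\qquad f=\operatorname{sign}G,$$
where the $\xi_{u,x_u}$ are independent standard Gaussians. If $v(x,x')$ is the agreement set of two cells, then $\mathbb E[G(x)G(x')]=[\mathbf M^{-1}s]_{v(x,x')}$. Put
$$A_v=\frac2\pi\arcsin\big([\mathbf M^{-1}s]_v\big),\qquad\Theta(s)=\mathbf MA .$$
In this step, $\pi$ denotes the usual constant.

Two independent Pick-Freeze pairs for $v$ use at most four values per coordinate. With probability at least $1-6p/K$, these values lie in distinct intervals in every coordinate. Given such inputs, the two products of outputs are independent, and both have mean $A_v$ by the Gaussian arcsine formula. Hence
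$$\mathbb E\big[([\mathbf M^{-1}W]_v-A_v)^2\big]\le24p/K,\qquad \mathbb E\|W-\Theta(s)\|_1\le3^p\sqrt{24p/K}.$$
In particular $\mathbb EW_\emptyset\le\sqrt{24p/K}$, because $A_\emptyset=0$.

Since $f^2=1$, the kurtosis of $Y$ is $(1+3W_\emptyset)/(1-W_\emptyset)$. When $W_\emptyset\le1/5$, we therefore have $f\in\mathcal F_2$, and $\|\mathbf S^*-W\|_1=2W_\emptyset$. A procedure with maximal risk $\mathcal R$ consequently satisfies
$$\mathbb E_s\|\hat{\mathbf S}-\Theta(s)\|_1\le\mathcal R+C3^p\sqrt{p/K}.$$

We now invert $\Theta$. The union product $(s*s')_u=\sum_{w\cup w'=u}s_ws'_{w'}$ is submultiplicative in $\ell_1$, and $\mathbf M^{-1}$ turns it into the pointwise product. Let $s^\circ$ be $s$ with the entry $[p]$ set to zero. On the subsets $u\ne[p]$, the vector $\Theta(s)$ coincides with the power series $\frac2\pi\arcsin(s^\circ)$ computed for $*$. This series has nonnegative coefficients. On the $\ell_1$ ball of radius $1/2$, the nonlinear part of $\arcsin$ thus has Lipschitz constant at most $\arcsin'(1/2)-1<0.16$. It follows that
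$$\|\Theta(s)-\Theta(s')\|_1\ge\tfrac12\|s^\circ-s'^\circ\|_1\ge\tfrac14\|s-s'\|_1 .$$
Taking $\hat s\in\mathcal S$ to minimize $\|\Theta(\hat s)-\hat{\mathbf S}\|_1$, we obtain
$$\sup_{s\in\mathcal S}\mathbb E_s\|\hat s-s\|_1\le8\mathcal R+C3^p\sqrt{p/K}.\tag{4}$$

From now on the procedure is shown $G$ instead of its sign, which can only help it. For an arbitrary procedure we take $K\ge n$ and assume that it visits $n$ distinct cells.

For a block procedure, we replace repeated label vectors by vectors with new labels. We draw in advance the $n$ values that each coordinate may use, and condition on their lying in distinct intervals. This event is independent of $G$ and has probability at least $1-pn^2/K$. The conditioning is harmless, since we will let $K\to\infty$.

**Step 2: Information collected by an adaptive procedure.** Let $\mathbb P_s$ be the law of the observations. Consider at most $2^p$ alternatives $s^j=s+\mathbf Mh^j\in\mathcal S$, with weights $w_j\ge3^{-p}$ of sum at most one. Necessarily $h^j_\emptyset=h^j_{[p]}=0$. Suppose that $\sum_jw_j(h^j_v)^2\le\rho^2$ for every $v$. We claim that
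$$\sum_jw_j\,\mathrm{KL}(\mathbb P_s,\mathbb P_{s^j})\le2n\bar m\rho^2,\tag{5}$$
where $\bar m=m$ for block procedures and $\bar m=4np\log(4K)$ for arbitrary ones.

Condition on the randomness of the procedure. The visited cells $x_t$ are then functions of the earlier responses. The density of the response vector $y$ is the Gaussian density with covariance $\Gamma_{tt'}=[\mathbf M^{-1}s]_{v(x_t,x_{t'})}$, evaluated along the realized design. Under $s^j$, this matrix becomes $\Gamma'=\Gamma+H$, where $H_{tt'}=h^j_{v(x_t,x_{t'})}$. Both matrices dominate $I/2$. We have
$$\Gamma'^{-1}=\Gamma^{-1}-\Gamma^{-1}H\Gamma^{-1}+\Gamma^{-1}H\Gamma'^{-1}H\Gamma^{-1},\qquad\log\frac{\det\Gamma'}{\det\Gamma}\le\operatorname{tr}(\Gamma^{-1}H).$$
With $z=\Gamma^{-1}y$, this gives
$$\log\frac{d\mathbb P_s}{d\mathbb P_{s^j}}\le\frac12\big(\operatorname{tr}(\Gamma^{-1}H)-z^\top Hz\big)+\|Hz\|_2^2 .$$
The first term is minus the score in the direction $s^j-s$, so it has mean zero. Differentiation under the integral is justified because there are finitely many designs and all covariances lie between $I/2$ and $nI$.

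Write $G=G^\flat+\zeta/\sqrt2$, where $\zeta$ is a standard white noise on the cells, independent of the Gaussian field $G^\flat$. Put $\zeta_t=\zeta(x_t)$. The event that a given design is realized depends only on the responses at that design. The usual Gaussian conditioning formula therefore applies, and gives $z=\sqrt2\,\mathbb E_s[(\zeta_t)_t\mid y]$. By Jensen's inequality,
$$\mathrm{KL}(\mathbb P_s,\mathbb P_{s^j})\le2\,\mathbb E_s\sum_t\Big(\sum_{t'}h^j_{v(x_t,x_{t'})}\zeta_{t'}\Big)^2.\tag{6}$$

For a block procedure, only the pairs $t\neq t'$ inside a block contribute. The variables $\zeta_t$ of a block are independent standard Gaussians given its cells and the past. The right side of (6) is then $2\,\mathbb E_s\sum_{t,t'}(h^j_{v(x_t,x_{t'})})^2$, a sum of at most $nm$ nonzero terms. This proves (5).

For an arbitrary procedure we use the method of mixtures [6]. For a fixed cell $x$, put
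$$I_{x,j}=\sum_th^j_{v(x,x_t)}\zeta_t,\qquad B_{x,j}=\sum_t(h^j_{v(x,x_t)})^2,\qquad\Lambda=n\rho^2 .$$
Then $\sum_jw_jB_{x,j}\le\Lambda$, and in particular $B_{x,j}\le3^p\Lambda$. The coefficients are predictable, so $\mathbb E_s\exp(\lambda I_{x,j}-\lambda^2B_{x,j}/2)=1$ for every $\lambda$. Integrating against $\mathcal N(0,1/\Lambda)$ yields
$$\mathbb E_s\exp\Big(\frac{I_{x,j}^2}{2(\Lambda+B_{x,j})}\Big)\le\sqrt{1+3^p}\le2^p .$$
Hence $\Xi=\max_{x,j}I_{x,j}^2/(\Lambda+B_{x,j})$ has mean at most $2p\log(4K)$. Since $\sum_jw_j\sum_tI_{x_t,j}^2\le2n\Lambda\Xi$, inequality (6) again gives (5).

**Step 3: The golden prior.** Put
$$\tau=\min\Big\{\frac1{16Z\sqrt p},\ \frac1{\sqrt{n\bar m}}\Big\}.$$
Draw independent $\theta_v\sim\mathcal N(0,\tau^2/a^\star_v)$ for $v\in\Upsilon'$, and set $\theta_\emptyset=\theta_{[p]}=0$. Let $s^0\in\Delta$ have entries $\pi_u/4$ on $\Upsilon'$, and define $s(\theta)=s^0+\mathbf M\theta$.

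By (2), $[\mathbf M\theta]_u$ has standard deviation at most $\tau Z\pi_u$. With probability at least $1-2^{p+1}e^{-8p}\ge0.99$, we have $|[\mathbf M\theta]_u|\le\pi_u/4$ for all $u\in\Upsilon'$, and then $s(\theta)\in\mathcal S$.

For $u\in\Upsilon'$, consider the shift
$$h^u_v=\frac\tau{10}\,\frac{\mathbf M_{u,v}}{a^\star_v\sqrt{D_u}}\,\mathbf 1_{v\ne\emptyset}.$$
It has three properties.

- We have $\sum_va^\star_v(h^u_v)^2/\tau^2\le1/100$. The laws of $\theta$ and $\theta+h^u$ are thus within $0.05$ in total variation.
- It moves the index $u$ by $[\mathbf Mh^u]_u=\tau(D_u-\varphi^p)/(10\sqrt{D_u})\ge\tau Z\pi_u/20$.
- By the second identity in (2), $\sum_{u\in\Upsilon'}\pi_u(h^u_v)^2\le\tau^2/100$ for every $v$.

Let $d_u(\theta)$ be the total variation distance between $\mathbb P_{s(\theta)}$ and $\mathbb P_{s(\theta+h^u)}$ when both parameters lie in $\mathcal S$, and zero otherwise. By (5) and the Pinsker and Cauchy–Schwarz inequalities, $\sum_u\pi_ud_u(\theta)\le0.1$.

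Let $e_u(\theta)$ be the probability under $\mathbb P_{s(\theta)}$ that $|\hat s_u-s_u(\theta)|\ge\tau Z\pi_u/40$, with $e_u(\theta)=0$ if $s(\theta)\notin\mathcal S$. Both parameters lie in $\mathcal S$ with probability at least $0.93$. On that event,
$$e_u(\theta)+e_u(\theta+h^u)\ge1-d_u(\theta).$$
Using the first property once more, we get $2\,\mathbb Ee_u(\theta)\ge0.88-\mathbb Ed_u(\theta)$. Now $\pi(\Upsilon')=1-\varphi^{-p}-\varphi^{-2p}\ge0.47$, so $\sum_u\pi_u\mathbb Ee_u(\theta)\ge0.15$. Therefore
$$\sup_{s\in\mathcal S}\mathbb E_s\|\hat s-s\|_1\ge\frac{0.15}{40}\,\tau Z .\tag{7}$$

For block procedures, we combine (4) and (7) and let $K\to\infty$. This proves the lower bound of Theorem 3.1.

For arbitrary procedures with $n\le Z/\sqrt p$, take $K=K_0^p$. Then $\tau Z\ge c/\sqrt{p\log K_0}$. For a large absolute integer $K_0$, the last term of (4) is less than half of the right side of (7). This proves Theorem 3.2 ii).

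**Step 4: Constant accuracy.** Let $s\in\Delta$ have entries $2^{|u|}3^{-p}/4$ on $\Upsilon'$. Let $h_v=(-1)^{|v|}3^{-p}/10$ on $\Upsilon'$, and $h_v=0$ elsewhere. For $u\in\Upsilon'$,
$$[\mathbf Mh]_u=(-1)^{|u|}(2^{|u|}-1)\,3^{-p}/10 .$$
So $s$ and $s'=s+\mathbf Mh$ belong to $\mathcal S$, and
$$\|s-s'\|_1\ge\frac{1-2(2/3)^p+3^{-p}}{10}\ge\frac1{45}.$$
If $n\bar m\le9^p$, then (5) shows that $\mathbb P_s$ and $\mathbb P_{s'}$ are within $0.1$ in total variation. The left side of (4) is then at least $0.45/90$. The same choices of $K$ prove Theorem 3.3 ii) and Theorem 3.2 i). ∎

**Remark A.1.** Suppose that $m=2$ and that the subsets are drawn uniformly. Repeat Step 3 with $a_v=2^{-p}$, $D_u=2^{p+|u|}$, $Z=\sum_u\sqrt{D_u}$ and $\pi_u=\sqrt{D_u}/Z$. In place of the third property, (6) bounds each divergence directly by $2n\sum_va_v(h^u_v)^2\le n\tau^2/50$. The rest of the argument is unchanged, and now $Z^2=(6+4\sqrt2)^p$.

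### A.3 Proof of Theorem 3.3 i)

Let $\mathcal W=\{W\in\mathbb R_+^\Upsilon:\|W\|_1\le1\}$. We call *$v$-sign* a variable with values in $\{-1,1\}$ and mean $[\mathbf M^{-1}W]_v$.

**Proposition A.2.** *There is an absolute $c_1>0$ with the following property. Let $k\ge1$ be an integer and let $B\ge p^3$ satisfy $k^2\log B\le c_1p$. From at most $6k\varphi^{5p}/B$ independent $v$-signs, with subsets fixed in advance, one can build $\hat W\in\mathcal W$ such that*
$$\mathbb E\|\hat W-W\|_1\le\frac{2\|W\|_1}{\sqrt k}+\frac Cp\qquad\text{for every }W\in\mathcal W .$$

The choice of a good round in Step 2 adapts the pinning argument of Montanari [12]. The term subtracted in Step 4 plays the role of the Onsager correction in message passing [2].

*Proof.* Since $c_1$ is small, $p$ is large and $k\le\sqrt p$. Put
$$N=\lceil B^{C_1k}\rceil,\qquad L=NB,\qquad\eta=e^{-p/800}.$$
The absolute constant $C_1$ is fixed in Step 5. We then take $c_1$ so small that
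$$\eta L^{2k+1}\le1.\tag{8}$$
The symbol $\varrho$ denotes a bound of the form $B^{Ck}$. Its constant $C$ may change from line to line, but does not depend on $C_1$. In particular, $\varrho$ absorbs factors such as $p$ and $(Ck)^{Ck}$. Products of vectors are pointwise. The notations $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$.

**Step 1: The experiment.** A *batch of level $\lambda$* consists of $\lceil a^\star_vZ^2/\lambda\rceil$ independent $v$-signs for each $v$. If $\bar s_v$ is their average, the batch produces
$$y_u=\frac1{\pi_u}\sum_{v\subset u}(-1)^{|v|}\bar s_v=x_u+G_u,\qquad x_u=(-1)^{|u|}\frac{W_u}{\pi_u}.$$
Given $W$, the noise $G$ is centered. The averages $\bar s_v$ are independent and sub-Gaussian with variance proxy $\lambda/(a^\star_vZ^2)$. By (2), each $G_u$ is sub-Gaussian with variance proxy $\lambda$, and
$$\operatorname{Cov}(G)\preceq\lambda R,\qquad R_{u,u'}=\varphi^{-|u\triangle u'|}.$$
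Lemma B.1 therefore applies to $G$, with its projections $\Pi_1$ and $\Pi_2$.

We observe one batch $y^0$ of level $B$, followed by $N$ rounds, each made of $2k$ batches of level $L$. By (8), $2^p\le Z^2/L$, so the number of signs is at most $2(2k+1)Z^2/B\le6kZ^2/B$.

The sample space is finite, so the estimators with values in $\mathcal W$ form a compact convex set. The quantity $\mathbb E\|\hat W-W\|_1-2\,\mathbb E\|W\|_1/\sqrt k$ is continuous and convex in the estimator, and linear in the prior on $W$. By the minimax theorem [15], the minimum over estimators and the supremum over priors can be exchanged. It suffices to bound this quantity by $C/p$ for each finitely supported prior, with an estimator that may depend on the prior. We fix such a prior.

**Step 2: Choice of a good round.** Let $\mathcal G_t$ be generated by $y^0$ and the first $t$ rounds. Put $d=x-y^0$, so that $\mathbb E|d_u|^j\le(jB)^{j/2}$ for $j\ge2$. The martingales $\mathbb E[d^j\mid\mathcal G_t]$ have orthogonal increments. Hence there is a deterministic $t<N$ such that
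$$\sum_{j\le2k}\mathbb E\|I_j\|^2\le\varrho/N,\qquad I_j=\mathbb E[d^j\mid\mathcal G_{t+1}]-\mathbb E[d^j\mid\mathcal G_t].$$
Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal G_t]$. Our estimator is $\hat W=\mathbb E'W$. Set
$$\delta=x-\mathbb E'x=d-\mathbb E'd,\qquad\mu_j=\mathbb E'\delta^j .$$
Outside a $\mathcal G_t$-measurable event of probability at most $3/p$, we have
$$\max_u\mathbb E'd_u^{4k}\le B^{4k},\qquad\sum_{j\le2k}\mathbb E'\|I_j\|^2\le\frac\varrho N,\qquad\mathbb E'\|\delta-\Pi_2\delta\|^2\le\varrho\eta .\tag{9}$$
Indeed, the moment of order $4kp$ shows that the first bound fails with probability at most $2^p(4kp/B)^{2kp}\le1/p$. The other two follow from Markov's inequality. For the third we use $\mathbb E\|\delta-\Pi_2\delta\|^2\le\mathbb E\|d-\Pi_2d\|^2\le B\eta$, which comes from Lemma B.1 i).

We work on the event (9) until the last lines of the proof. We expand $\delta^j$ in powers of $d$ and use $|\mathbb E'd_u|\le B$. For $j\le2k$ and every $\mathcal G_{t+1}$-measurable vector $\psi$, this gives
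$$|\mathbb E'\langle\delta^j-\mu_j,\psi\rangle|\le\varrho N^{-1/2}\,(\mathbb E'\|\psi\|^2)^{1/2}.\tag{10}$$

Subtracting $\mathbb E'x$ from the batches of round $t+1$ produces $\mathcal G_{t+1}$-measurable vectors $z_i=\delta+G_i$, for $i\le2k$. Given $W$ and $\mathcal G_t$, the vectors $G_i$ are independent and centered, with covariance at most $LR$. We write $G_A=\prod_{i\in A}G_i$. Below, $w$ is any $\mathcal G_t$-measurable vector with entries in $[-1,1]$.

**Step 3: The low frequencies of $\delta^j$ are concentrated.** For $1\le j\le2k$, put
$$h_j=w(\delta^j-\mu_j),\qquad\tilde h_j=w(z_1\cdots z_j-\mu_j).$$
The difference $\tilde h_j-h_j$ is the sum of the terms $w\delta^{j-|A|}G_A$ over nonempty $A\subset\{1,\dots,j\}$. It is centered given $W$ and $\mathcal G_t$. In each term we apply Lemma B.1 ii) to one factor $G_i$, conditionally on the others. With (8) and (9), we obtain
$$\mathbb E'\|\Pi_1(\tilde h_j-h_j)\|^2\le\varrho\eta L^{2k}\le\varrho/N .$$
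Let $\Xi=\mathbb E'\|\Pi_1h_j\|^2$. Inequality (10) with $\psi=w\,\Pi_1\tilde h_j$ gives
$$\Xi=\mathbb E'\langle h_j,\Pi_1\tilde h_j\rangle\le\varrho N^{-1/2}(\Xi+\varrho/N)^{1/2}.$$
Solving for $\Xi$,
$$\mathbb E'\|\Pi_1h_j\|^2\le\varrho/N.\tag{11}$$

**Step 4: The posterior moments are nearly Gaussian.** For $2\le j\le2k$, put
$$\psi=w\Big(z_1\cdots z_j-\mu_{j-1}\sum_{i\le j}z_i\Big),\qquad\bar\psi=w(\delta^j-j\mu_{j-1}\delta).$$
Expanding the product, with $A$ running over subsets of $\{1,\dots,j\}$,
$$\psi=\bar\psi+\sum_{i\le j}G_ih_{j-1}+\sum_{|A|\ge2}w\delta^{j-|A|}G_A .$$
We bound the projection by $\Pi_2$ of each part.

- By (9), $\mathbb E'\|\bar\psi\|^2\le\varrho$.
- By Lemma B.1 iii) and (11), $\mathbb E'\|\Pi_2(G_ih_{j-1})\|^2\le L(\varrho/N+\varrho\eta)\le\varrho$, since $L/N=B$.
- A term with $|A|\ge2$ has the form $G_iG_{i'}h$. Applying Lemma B.1 iii) to $G_i$ and then ii) to $G_{i'}$ gives
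$$\mathbb E'\|\Pi_2(G_iG_{i'}h)\|^2\le2\eta L^2\,\mathbb E'\|h\|^2\le\varrho\eta L^{2k}\le\varrho .$$

Thus $\mathbb E'\|\Pi_2\psi\|^2\le\varrho$, a bound in which $N$ no longer appears. The vector $\psi-\bar\psi$ is centered given $W$ and $\mathcal G_t$. By (10) for the first power, together with (9) and $\eta\le1/N$,
$$\mathbb E'\langle\delta,\bar\psi\rangle=\mathbb E'\langle\delta,\Pi_2\psi\rangle+\mathbb E'\langle\delta-\Pi_2\delta,\bar\psi\rangle\le\varrho N^{-1/2}.$$
The left side equals $\langle w,\mu_{j+1}-j\mu_{j-1}\mu_2\rangle$. Choosing for $w$ the sign of the second vector yields
$$\sum_u\pi_u\,|\mu_{j+1}-j\mu_{j-1}\mu_2|_u\le\varrho N^{-1/2}.$$

This is, up to a small error, the recursion for Gaussian moments. Let $\xi\sim\mathcal N(0,1)$ and $\sigma_u^2=(\mu_2)_u\le B^2$. Since $\mu_0=1$ and $\mu_1=0$, iterating at most $k$ times gives
$$\sum_u\pi_ue_u\le\varrho N^{-1/2},\qquad e_u=\max_{j\le2k+1}\big|(\mu_j)_u-\sigma_u^j\,\mathbb E\xi^j\big| .\tag{12}$$

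**Step 5: Positivity.** Let $\mathsf H_j$ be the orthonormal Hermite polynomials and let $\mathsf P=\mathsf H_k-\mathsf H_{k-1}$. Then $\mathbb E\mathsf P(\xi)^2=2$ and $\mathbb E[\xi\mathsf P(\xi)^2]=-2\sqrt k$. The coefficients of $\mathsf P^2$ are bounded by $\varrho$.

Put $b_u=\hat W_u/\pi_u$ and $\tilde\delta_u=(-1)^{|u|}\delta_u$. The nonnegativity of $W_u$ reads $b_u+\tilde\delta_u\ge0$. Suppose that $\sigma_u>2b_u/\sqrt k$. Then $b_u\le\sqrt kB$. Comparing moments with those of $\sigma_u\xi$, we get
$$0\le\mathbb E'\Big[(b_u+\tilde\delta_u)\,\sigma_u^{2k}\,\mathsf P(\tilde\delta_u/\sigma_u)^2\Big]\le2\sigma_u^{2k}(b_u-\sqrt k\,\sigma_u)+\varrho e_u\le-\sigma_u^{2k+1}+\varrho e_u .$$
In every case, therefore, $\sigma_u\le2b_u/\sqrt k+(\varrho e_u)^{1/(2k+1)}$. By (12) and concavity,
$$\mathbb E'\|\hat W-W\|_1\le\sum_u\pi_u\sigma_u\le\frac{2\,\mathbb E'\|W\|_1}{\sqrt k}+(\varrho N^{-1/2})^{1/(2k+1)}.$$
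For a large enough absolute $C_1$, the last term is at most $1/B\le1/p$. The complement of the event (9) contributes at most $6/p$ to the risk. This proves the proposition. ∎

*Proof of Theorem 3.3 i).* Take $B=p^3\varphi^{5p}/n$ and $k=\lfloor(c_1p/\log B)^{1/2}\rfloor$. If $k=0$, the claim is trivial for a large $C_\kappa$. Otherwise $p$ is large, $n\ge2^p$, and it suffices to prove $\mathcal R_2(n)\le C_\kappa/\sqrt k$.

Write $\sigma^2=\operatorname{Var}(Y)$. We first compute the empirical mean $\hat\mu$ and standard deviation $\hat\sigma$ of $p$ independent outputs. By Chebyshev's inequality, outside an event of probability $C_\kappa/p$, we have $|\hat\mu-\mathbb EY|\le\sigma$ and $\sigma/2\le\hat\sigma\le2\sigma$. We condition on such a pilot sample.

Let $F=(f-\hat\mu)/(\hat\sigma\sqrt k)$, and let $g$ be $F$ clipped to $[-1,1]$. With norms taken on $[0,1]^p$,
$$\operatorname{Var}(F)\ge\frac1{4k},\qquad\|g\|_2\le\|F\|_2\le\frac C{\sqrt k},\qquad\|F-g\|_2\le\|F\|_4^2\le\frac{C_\kappa}k .$$
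Orthogonality of the Hoeffding decomposition gives
$$\|W(F)-W(g)\|_1\le\|F-g\|_2\,\|F+g\|_2\le C_\kappa k^{-3/2}.$$

From a Pick-Freeze pair for $v$, draw a sign whose conditional mean is the product of the two values of $g$. By (1), this is a $v$-sign for $W(g)\in\mathcal W$. Proposition A.2 uses at most $12kn/p^3$ evaluations, which leaves enough room for the pilot sample. Since $k\le\sqrt p$, it estimates $W(g)$ with expected error at most $Ck^{-3/2}$. Normalizing the entries $u\ne\emptyset$ multiplies the total error by at most $2/\operatorname{Var}(F)\le8k$. The functions $F$ and $f$ have the same Sobol' indices, so the result follows. ∎

## Appendix B. Spectral properties of the Pick-Freeze noise

For $w\in\Upsilon$, let $\chi_w(u)=(-1)^{|u\cap w|}$. The vectors $\mathbf e_w(u)=2^{-p/2}\chi_w(u)/\sqrt{\pi_u}$ form an orthonormal basis of $L^2(\pi)$. Let $\Pi_1$ be the orthogonal projection on the span of those with $|w|\le p/10$. Let $\Pi_2$ be the projection on the span of those with $|w|\le9p/40$.

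**Lemma B.1.** *Let $G$ be a centered random vector with $\operatorname{Cov}(G)\preceq\lambda R$, where $R_{u,u'}=\varphi^{-|u\triangle u'|}$. Let $\eta=e^{-p/800}$. For every deterministic vector $h$:*

*i) $\mathbb E\|G-\Pi_2G\|^2\le\lambda\eta$;*

*ii) $\mathbb E\|\Pi_1(Gh)\|^2\le\lambda\eta\|h\|^2$;*

*iii) $\mathbb E\|\Pi_2(Gh)\|^2\le\lambda\big(\|\Pi_1h\|^2+\eta\|h\|^2\big)$.*

*Proof.* Let the random set $J$ contain each input independently with probability $\varphi^{-2}/2$. Then $R_{u,u'}=\mathbb E[\chi_J(u)\chi_J(u')]$, and $\chi_J\mathbf e_w=\mathbf e_{w\triangle J}$. If $\Pi$ is the projection associated with a family $\mathcal A\subset\Upsilon$, the covariance bound gives
$$\mathbb E\|\Pi(Gh)\|^2\le\lambda\,\mathbb E\|\Pi(\chi_Jh)\|^2=\lambda\sum_w\langle h,\mathbf e_w\rangle^2\,\mathbb P(w\triangle J\in\mathcal A).$$
The variable $|w\triangle J|$ is a sum of $p$ independent Bernoulli variables, with mean $p\varphi^{-2}/2+|w|/\varphi$. By Hoeffding's inequality, a deviation of $p/40$ in a given direction has probability at most $\eta$.

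This mean always exceeds $0.19p$, which proves ii). It exceeds $p/4$ when $|w|>p/10$, which proves iii).

For i), take $h=1$. The weights $\langle1,\mathbf e_w\rangle^2$ form the product distribution with inclusion probability $\frac12-\varphi^{-3/2}$. When $w$ has this law, $|w\triangle J|$ is binomial with parameter
$$\frac{\varphi^{-2}}2+\frac1\varphi\Big(\frac12-\varphi^{-3/2}\Big)=0.1997\ldots<\frac15 .$$
It exceeds $9p/40$ with probability at most $\eta$. ∎
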